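# Distributed least squares with Gaussian kernels without eigenfunction assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study divide-and-conquer regularized least squares on $[0,1]^d$ with a Gaussian kernel of adjustable width. The inputs have a bounded density, and nothing is assumed about eigenfunctions. For Hölder targets, and regularization parameters no smaller than a fixed power of $1/N$, we bound the error in terms of the mass of the region that one machine leaves nearly empty at the scale of the kernel. For continuous doubling densities the upper and lower bounds agree up to logarithmic factors in the error and in the local sample size. Over all bounded densities and Sobolev targets of any smoothness $\alpha>0$, with unrestricted tuning, the supervised algorithm keeps the minimax rate if and only if the number of machines is $O((\log N)^{d/2})$. A sum of Gaussians with dyadic widths raises this number to $N^{\min\{2\alpha,d\}/(2\alpha+d)}$, divided by $\log N$ when $2\alpha=d$. No scheme that averages local estimators admits a larger exponent. The error bounds also cover unlabeled data.

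*Keywords:* Distributed learning; Flexible Gaussian kernels; Eigenfunction assumption; Lower bounds; Semi-supervised learning

## 1. Introduction

A simple way to run a kernel method on a very large sample is to split the sample into blocks, fit each block separately, and average the fits. The main theoretical question is how many blocks can be used before the average falls behind the estimator trained on all the data. Zhang, Duchi and Wainwright [24] gave sufficient conditions under boundedness assumptions on the eigenfunctions of the kernel. For a fixed kernel and targets that satisfy a source condition, these assumptions were later found to be unnecessary [12,13,21].

A source condition of power type for a fixed Gaussian excludes targets of finite smoothness. Hu and Zhou [10] therefore let the width depend on the sample size. We use their setting. Let $\mathcal X=[0,1]^d$, and let $\rho$ be a probability measure on $\mathcal X\times\mathbb R$ with marginal $\rho_{\mathcal X}$ and regression function $f_\rho$. Let $(\mathcal H_\sigma,\|\cdot\|_\sigma)$ be the reproducing kernel Hilbert space on $\mathbb R^d$ of
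$$K_\sigma(x,u)=\exp\{-|x-u|^2/\sigma^2\}.$$

Each of $m$ machines holds $n$ labeled observations and $\tilde n-n\ge0$ unlabeled inputs, all independent, and $N=mn$. Supervised learning is the case $\tilde n=n$. As in [4,10], a labeled input receives the response $\tilde y_i=(\tilde n/n)y_i$ and an unlabeled one receives $\tilde y_i=0$. With $\tilde D_l$ denoting the resulting data on machine $l$, the algorithm is
$$f_{\tilde D_l}=\arg\min_{g\in\mathcal H_\sigma}\Big\{\frac1{\tilde n}\sum_{(x,\tilde y)\in\tilde D_l}(g(x)-\tilde y)^2+\lambda\|g\|_\sigma^2\Big\},\qquad \bar f=\frac1m\sum_{l=1}^mf_{\tilde D_l}.\tag{1}$$

The analysis in [10] again uses an eigenfunction assumption. The eigenpairs of the integral operator of $K_\sigma$ on $L^2_{\rho_{\mathcal X}}$ are required to satisfy
$$\sup_i\lambda_i^s\|\phi_i\|_\infty^2\le C\sigma^{-t}\qquad\text{for some }0<s<1,\ t>0.\tag{2}$$
Under (2), for a bounded density and $f_\rho\in H^\alpha$ with $\alpha$ large enough, Theorem 3 of [10] gives the rate $N^{-2\alpha/(2\alpha+d)+\xi}$ for any $\xi>0$, with $m$ as large as a power of $N$. Condition (2) is verified there for densities bounded away from zero and infinity. The eigenfunction bounds in [6] also need a density bounded below, and conditions on eigenfunctions are assumed in [11,15].

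The history of fixed kernels suggests that (2) is only a device of the proof. We show that it cannot be dropped, and we determine what happens without it. A narrow Gaussian fit is close to zero wherever its block has no data, and averaging does not remove the resulting bias. Our results, all for bounded densities, are the following.

1. For Hölder targets and $\lambda\ge N^{-A}$, we replace (2) by a missing mass that is computed from ball probabilities. It determines the error, up to logarithms, for every continuous doubling density. For every compactly supported $C^\infty$ density and $n\ge N^\xi$, it shows that supervised averaging does not improve on the rate exponent of a single machine.
2. For Sobolev targets and $\tilde n\ge N^\xi$, we find the exact order of the worst-case error under the best choice of $\sigma$ and $\lambda$. In supervised learning the critical number of machines is $(\log N)^{d/2}$.
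3. Using several widths in one kernel restores a polynomial number of machines. The resulting worst-case exponent is optimal among all averaging schemes.

Section 2 states the results and compares them with earlier work. Section 3 contains the error decomposition and a locality estimate that holds for arbitrary inputs. The theorems are proved in Sections 4 and 5, and the auxiliary lemmas in the appendix.

## 2. Main results

Fix $\alpha>0$ and $B\ge2$. Let $\mathcal P_\alpha$ be the set of all $\rho$ such that

- $\mathbb E[y^2|x]\le B^2$ for all $x$;
- $\rho_{\mathcal X}$ has a density $p\le B$;
- $f_\rho$ is the restriction of a function $f$ with $\|f\|_{H^\alpha(\mathbb R^d)}\le B$.

Let $\mathcal P_\alpha(p)$ consist of those members with a given density $p$ for which $f$ also satisfies $\|f\|_{C^\alpha(\mathbb R^d)}\le B$. Here $C^\alpha$ is the Hölder space with $\lceil\alpha\rceil-1$ derivatives. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_{\mathcal X}}$ and put
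$$\mathcal E_\rho=\mathcal E_\rho(\sigma,\lambda)=\mathbb E\|\bar f-f_\rho\|_\rho^2,\qquad \varepsilon_N=N^{-\frac{2\alpha}{2\alpha+d}},\qquad L=\log N.$$

We assume $N,\tilde n\ge3$. The constants $c,C>0$, and the meaning of "$N$ large", may depend on $d,\alpha,B$, and on $A,\xi,p$ when a statement fixes these. They never depend on $N,m,\tilde n,\sigma,\lambda$.

We use the classical minimax bound [8,20]. If $p\le B$ is bounded below on some ball, every estimator $\hat f$ satisfies
$$\sup_{\rho\in\mathcal P_\alpha(p)}\mathbb E\|\hat f-f_\rho\|_\rho^2\ge c\,\varepsilon_N.\tag{3}$$
Indeed, the usual family of disjoint bumps with normal noise lies in $\mathcal P_\alpha(p)$, and unlabeled inputs carry no information when $p$ is fixed.

### 2.1. Learning rates for a given input density

Let $V(x,r)=\rho_{\mathcal X}\{u:|u-x|\le r\}$. Then $\tilde nV(x,r)$ is the expected number of inputs that one machine has within distance $r$ of $x$. Define the missing masses
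$$M^-(\sigma)=\rho_{\mathcal X}\{x:\tilde nV(x,\sigma L^2)\le1/8\},$$
$$M^+(\sigma)=\rho_{\mathcal X}\{x:\tilde nV(u,\sigma L^{-3})\le L^2\text{ for some }u\in\mathcal X\text{ with }|u-x|\le\sigma L\}.$$

**Theorem 1.** *Let $p\le B$ be a density on $\mathcal X$ and let $N$ be large.*

*(a) If $N^{-1/(2\alpha+d)}\le\sigma\le1$ and $\lambda=\sigma^{2\alpha+d}$, then*
$$\sup_{\rho\in\mathcal P_\alpha(p)}\mathcal E_\rho\le CL^{2d}\big(\sigma^{2\alpha}+M^+(\sigma)\big).$$

*(b) Let $A\ge1$, and suppose that $p$ is bounded below on some ball. For all $\sigma>0$ and $\lambda\ge N^{-A}$,*
$$\sup_{\rho\in\mathcal P_\alpha(p)}\mathcal E_\rho\ge c\big(L^{-4\alpha}\min\{\sigma,1\}^{2\alpha}+M^-(\sigma)\big).$$

Part (a) includes the choice $\sigma=N^{-1/(2\alpha+d)}$, $\lambda=1/N$ of [10].

Call $p$ *doubling* if $V(x,2r)\le CV(x,r)$ for all $x\in\mathcal X$ and $r>0$. For such densities both bounds are expressed by one function,
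$$\Theta(t)=\inf_{0<\sigma\le1}\{\sigma^{2\alpha}+M(\sigma,t)\},\qquad M(\sigma,t)=\rho_{\mathcal X}\{x:tV(x,\sigma)\le1\}.$$

**Corollary 1.** *Let $p\le B$ be doubling and bounded below on some ball, and let $A\ge1$. For large $N$,*
$$L^{-C}\big(\varepsilon_N+\Theta(\tilde nL^{C})\big)\le\inf_{\sigma>0,\ \lambda\ge N^{-A}}\ \sup_{\rho\in\mathcal P_\alpha(p)}\mathcal E_\rho\le L^{C}\big(\varepsilon_N+\Theta(\tilde nL^{-C})\big).$$
*In particular, let $p(x)\asymp\operatorname{dist}(x,\partial\mathcal X)^\gamma$ with $\gamma>0$, and put $\gamma_*=\min\{\gamma,2\alpha\gamma/(\gamma+1)\}$. Then the middle quantity equals $\varepsilon_N+\tilde n^{-2\alpha/(d+\gamma_*)}$ up to powers of $L$.*

In this example the critical number of machines for supervised learning is $N^{(2\alpha-\gamma_*)/(2\alpha+d)}$, up to logarithms. The exponent tends to zero as $\gamma\to\infty$. The limiting behavior occurs for every smooth density with compact support.

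**Corollary 2.** *Let $p\le B$ be a density in $C^\infty(\mathbb R^d)$ supported in $\mathcal X$. Let $A\ge1$, $\xi>0$ and $\tilde n\ge N^\xi$. For large $N$, all $\sigma>0$ and all $\lambda\ge N^{-A}$,*
$$\sup_{\rho\in\mathcal P_\alpha(p)}\mathcal E_\rho\ge c\,\tilde n^{-\frac{2\alpha}{2\alpha+d}-\xi}.$$

**Remark 1.** For $\tilde n=n$ this is, up to $\xi$, the rate obtained by keeping one block and discarding the others. With the parameters of [10], the bound already holds for a fixed constant target. Comparison with [10, Theorem 3] shows that no such density satisfies (2), whatever $s$ and $t$ are.

That empty neighborhoods limit the number of blocks was observed for local averaging estimators in [3]. Such estimators are local and stable by construction. For (1), both properties have to be proved.

### 2.2. Exact rates over all bounded densities

The next theorem has no logarithmic gap, and its lower bound allows every $\lambda>0$. Put
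$$N_*=\min\{N,\ \tilde n(\log\tilde n)^{d/2}\}.$$

**Theorem 2.** *(a) Let $h=N_*^{-1/(2\alpha+d)}$, $\sigma=h\sqrt{\alpha\log(1/h)}$ and $\lambda=\sigma^dh^{2\alpha}$. Then*
$$\sup_{\rho\in\mathcal P_\alpha}\mathcal E_\rho\le CN_*^{-\frac{2\alpha}{2\alpha+d}}.$$

*(b) Let $\xi>0$ and $N^\xi\le\tilde n\le N$, with $N$ large. There is one distribution $\rho\in\mathcal P_\alpha$, depending on $N$ and $\tilde n$, such that*
$$\mathcal E_\rho(\sigma,\lambda)\ge c\,(\tilde nL^{d/2})^{-\frac{2\alpha}{2\alpha+d}}\qquad\text{for all }\sigma>0\text{ and }\lambda>0.$$

*Together with (3), this gives for $\tilde n\ge N^\xi$ and large $N$*
$$\inf_{\sigma,\lambda>0}\ \sup_{\rho\in\mathcal P_\alpha}\mathcal E_\rho\asymp N_*^{-\frac{2\alpha}{2\alpha+d}}.$$

**Corollary 3.** *As $N\to\infty$, we have $\inf_{\sigma,\lambda}\sup_{\rho\in\mathcal P_\alpha}\mathcal E_\rho=O(\varepsilon_N)$ if and only if $N/\tilde n=O((\log N)^{d/2})$. In supervised learning the condition is $m=O((\log N)^{d/2})$.*

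**Remark 2.** Thus unlabeled data restore the minimax rate over $\mathcal P_\alpha$ only when each machine holds nearly $N$ inputs.

For $m=1$, part (a) needs no clipping and has neither the factor $N^\xi$ of [7,10] nor the logarithm of [9]. That Gaussian regularization need not lose a logarithm was known in the periodic white noise model [14].

### 2.3. Optimal exponents with a sum of Gaussians

Now run (1) with the kernel
$$K^{(J)}=\sum_{j=0}^J2^{-j(2\alpha-d)}K_{2^{-j}}$$
and its reproducing kernel Hilbert space. Define
$$\Psi(\tilde n)=\begin{cases}\tilde n^{-2\alpha/d},&2\alpha<d,\\ \tilde n^{-1}\log\tilde n,&2\alpha=d,\\ \tilde n^{-1},&2\alpha>d.\end{cases}$$

**Theorem 3.** *(a) Let $J$ be the largest integer with $2^{-2\alpha J}\ge\max\{\varepsilon_N,\Psi(\tilde n)\}$, and let $\lambda=2^{-2\alpha J}$. With the kernel $K^{(J)}$,*
$$\sup_{\rho\in\mathcal P_\alpha}\mathbb E\|\bar f-f_\rho\|_\rho^2\le C\big(\varepsilon_N+\Psi(\tilde n)\big).$$

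*(b) Let $\bar f=m^{-1}\sum_lF_l$, where $F_l\in L^2(\mathcal X)$ is any measurable function of the data on machine $l$. For every $\xi>0$ and large $N$,*
$$\sup_{\rho\in\mathcal P_\alpha}\mathbb E\|\bar f-f_\rho\|_\rho^2\ge c\big(\varepsilon_N+N^{-\xi}\tilde n^{-\min\{1,2\alpha/d\}}\big).$$

In supervised learning, part (a) keeps the rate $\varepsilon_N$ for $m\le N^{\min\{2\alpha,d\}/(2\alpha+d)}$, with this bound divided by $L$ when $2\alpha=d$. By part (b), no averaging scheme allows a larger exponent.

**Remark 3.** For $2\alpha>d$, the kernel $K^{(J)}$ imitates a Sobolev kernel, and part (a) is close to known results for fixed kernels [12,21]. Here it shows that the loss in Theorem 2 comes from using a single width.

Theorems 2(a) and 3(a) remain true for an arbitrary, possibly singular, marginal if also $\|f\|_{C^\alpha}\le B$. The density enters their proofs only through (10) below.

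**Remark 4.** The results have three limitations. Theorem 1(b) and Corollaries 1 and 2 do not cover superpolynomially small $\lambda$. For densities that are not doubling, $M^+$ and $M^-$ may be far apart. Theorem 3(b) identifies the optimal exponent but not the logarithmic factors.

## 3. Error decomposition and key estimates

### 3.1. Bias and variance

In this subsection $K$ is any bounded continuous kernel, and $K_x=K(x,\cdot)$. List the inputs of one machine in random order as $x_1,\dots,x_{\tilde n}$. Let $\mathbf K$ be their kernel matrix and put $\mu=\tilde n\lambda$. Define
$$w(x)=(\mathbf K+\mu I)^{-1}(K(x_i,x))_i,\qquad f^\circ(x)=\sum_iw_i(x)f_\rho(x_i).$$
The local estimator is $\sum_iw_i(x)\tilde y_i$, and $f^\circ$ is the fit to noiseless responses at all $\tilde n$ inputs. We write $|w|$ and $|w|_1$ for the Euclidean and $\ell^1$ norms. Put
$$P(x)^2=K(x,x)-\sum_iw_iK(x_i,x)=\Big\|K_x-\sum_iw_iK_{x_i}\Big\|_K^2+\mu|w|^2,\tag{4}$$
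so that $0\le P(x)^2\le K(x,x)$. For $K=K_\sigma$ the definitions give
$$\Big\|\sum_iw_iK_{x_i}\Big\|_\sigma\le1,\qquad |w|_1^2\le\tilde n|w|^2\le\frac1\lambda,\qquad \|f^\circ\|_\sigma\le\frac{\|f_\rho\|_\infty}{\sqrt\lambda}.\tag{5}$$

Add an independent input $x_0\sim\rho_{\mathcal X}$. Let $\mathbf K_+$ be the enlarged kernel matrix and $\mathbf H=\mathbf K_+(\mathbf K_++\mu I)^{-1}$. Set
$$\mathcal N=\mathbb E\operatorname{tr}\mathbf H,\qquad \mathcal D=\inf_g\{\|g-f_\rho\|_\rho^2+\lambda\|g\|_K^2\},$$
$$\Delta(x)=|f^\circ(x)-f_\rho(x)|^2+B^2\frac{\tilde n}N|w(x)|^2.$$
The last bound in the next proposition is the leave-one-out argument of [16,21,23], restricted to the event where $P$ is small.

**Proposition 1.** *Suppose that $\mathbb E[y^2|x]\le B^2$ and $\operatorname{Var}(y|x)\ge v_0\ge0$. Then*
$$\|\mathbb Ef^\circ-f_\rho\|_\rho^2+v_0\frac{\tilde n}N\int\mathbb E|w|^2\,d\rho_{\mathcal X}\ \le\ \mathcal E_\rho\ \le\ \int\mathbb E\Delta\,d\rho_{\mathcal X}.\tag{6}$$
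*For every $b>0$,*
$$\int\mathbb E\big[\Delta\,\mathbf 1\{P^2\le b\mu\}\big]d\rho_{\mathcal X}\le(1+b)^2\Big(\mathcal D+\frac{B^2\mathcal N}N\Big).\tag{7}$$

**Proof.** Given the inputs, the labeled indices form a uniformly random subset of size $n$. The local estimator at $x$ therefore has conditional mean $f^\circ(x)$.

Its conditional variance has two parts. The noise contributes $(\tilde n/n)\sum_iw_i^2\operatorname{Var}(y|x_i)$. Sampling without replacement contributes at most $(\tilde n/n)\sum_iw_i^2f_\rho(x_i)^2$. The total lies between $v_0(\tilde n/n)|w|^2$ and $B^2(\tilde n/n)|w|^2$. Since the machines are independent,
$$\mathcal E_\rho=\|\mathbb Ef^\circ-f_\rho\|_\rho^2+\frac1m\mathbb E\|f^\circ-\mathbb Ef^\circ\|_\rho^2+\frac1m\mathbb E\|f_{\tilde D_1}-f^\circ\|_\rho^2,$$
and (6) follows.

By block inversion, row $0$ of $I-\mathbf H=\mu(\mathbf K_++\mu I)^{-1}$ is
$$\frac{\mu}{\mu+P(x_0)^2}\,\big(1,-w(x_0)^{\mathrm T}\big).$$
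Let $\mathbf f=(f_\rho(x_i))_{i=0}^{\tilde n}$. On the event $P(x_0)^2\le b\mu$ we get
$$|f^\circ(x_0)-f_\rho(x_0)|\le(1+b)|((I-\mathbf H)\mathbf f)_0|,\qquad |w(x_0)|^2\le(1+b)^2(\mathbf H^2)_{00}\le(1+b)^2\mathbf H_{00}.$$
By exchangeability, $\mathbb E\mathbf H_{00}=\mathcal N/(\tilde n+1)$ and $\mathbb E((I-\mathbf H)\mathbf f)_0^2=\mathbb E|(I-\mathbf H)\mathbf f|^2/(\tilde n+1)$. Finally, $\mathbf H\mathbf f$ is the vector of fitted values on the enlarged sample, so every $g$ satisfies
$$|(I-\mathbf H)\mathbf f|^2\le\sum_{i=0}^{\tilde n}(g(x_i)-f_\rho(x_i))^2+\mu\|g\|_K^2.$$
Taking expectations proves (7). □

### 3.2. Some estimates for Gaussian kernels

If $K(x,u)=\int e^{i\omega\cdot(x-u)}\nu(\omega)d\omega$, then $\|g\|_K^2=(2\pi)^{-2d}\int|\hat g|^2/\nu$. We also write $\nu$ for the measure with this density. For $K_\sigma$,
$$\nu_\sigma(\omega)=\Big(\frac{\sigma^2}{4\pi}\Big)^{d/2}e^{-\sigma^2|\omega|^2/4},\qquad \nu_\sigma\{|\omega|>R\}\le2^{d/2}e^{-\sigma^2R^2/8}.\tag{8}$$
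In particular,
$$\int_{\mathbb R^d}g^2\le\pi^{d/2}\sigma^d\|g\|_\sigma^2.\tag{9}$$

Fix a smooth even function $0\le\theta\le1$ that is supported in the unit ball and equals one near the origin. For $0<h\le1$ define $f_h$ by $\hat f_h(\omega)=\theta(h\omega)\hat f(\omega)$. Then
$$\|f-f_h\|_\rho\le Ch^\alpha.\tag{10}$$
For $\rho\in\mathcal P_\alpha$ this follows from Plancherel's theorem. For $\|f\|_{C^\alpha}\le B$ it holds in the uniform norm by Taylor's formula.

The next five lemmas are proved in the appendix. Lemma 1 is of the same type as the bounds in [1]. Lemma 2 is due to Vybíral [22]. Lemma 3 is a sampling inequality in the spirit of [18].

**Lemma 1.** *If $K$ has spectral density $\nu$, then for $R\ge1$,*
$$\mathcal N\le CR^d+2\lambda^{-1}\big(\nu\{|\omega|>R\}+\nu(\mathbb R^d)e^{-R}\big).$$

In the remaining lemmas $K=K_\sigma$.

**Lemma 2.** *For every finite index set $S$ and real numbers $a_i$, we have $(\sum_{i\in S}a_i)^2\le|S|\,\|\sum_{i\in S}a_iK_{x_i}\|_\sigma^2$.*

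**Lemma 3.** *Let $q\in\mathbb N$. Divide a cube $Q$ of side $\ell$ into $(4dq^2)^d$ equal subcubes, and suppose that each contains an input. Put $\delta=\big(12\sqrt d\,\ell/(\sigma\sqrt q)\big)^q$. Then $P\le3(\sqrt\mu+\delta)$ on $Q$, and $P\le3\cdot10^q(\sqrt\mu+\delta)$ on the concentric cube $5Q$.*

**Lemma 4.** *For each ball $U\subset\mathcal X$ there is $c_0>0$ with the following property. If $q\in\mathbb N$ and $0<\tau\le c_0/q$, there is $\psi\in C_c^\infty(U)$ with $|\psi|\le1$ and $\int\psi^2\ge c_0$ such that, for all $r,\sigma>0$ and $g\in\mathcal H_\sigma$,*
$$\|\psi\|_{H^r}+\|\psi\|_{C^r}\le C_r\tau^{-r},\qquad \Big|\int g\psi\Big|\le\Big(\frac{\tau\sqrt q}{\sigma}\Big)^q\|g\|_\sigma.$$

**Lemma 5.** *Let $k\in\mathbb N$, $\ell=\min\{1/8,\sigma\sqrt k\}$ and $\kappa=\sigma\sqrt k/\ell$. For each $x\in\mathcal X$ there is $g\in\mathcal H_\sigma$ with $g(x)=1$ and $\|g\|_\sigma\le(2\kappa)^{2k}$ such that $|g(u)|\le e^{-k/(64d)}$ whenever $u\in\mathcal X$ and $|u-x|\ge\ell$.*

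### 3.3. Locality of the weights

The condition number of $\mathbf K+\mu I$ can be a power of $N$, so the usual decay estimates for inverse matrices are too weak here. We use exponential weights as in Combes and Thomas [5]. The key observation is that the conjugated Gaussian kernel remains almost positive definite, for every configuration of inputs.

**Proposition 2.** *Let $K=K_\sigma$ and $\lambda\ge N^{-A}$, with $N$ large. For all $\sigma>0$, all inputs and all $x$,*
$$\sum_{i:\,|x_i-x|>\sigma L^2}|w_i(x)|\le\frac1N.$$

**Proof.** Let $\eta\in\mathbb R^d$ with $|\eta|=1/(\sigma L^{3/4})$, and put
$$G(v)=e^{\eta\cdot v-|v|^2/\sigma^2}=e^{\sigma^2|\eta|^2/4}\,e^{-|v-\sigma^2\eta/2|^2/\sigma^2}\le2.$$
By the definition of $w$, the numbers $z_i=e^{\eta\cdot(x_i-x)}w_i$ satisfy
$$\sum_jG(x_i-x_j)z_j+\mu z_i=G(x_i-x).\tag{11}$$
The spectral representation of the Gaussian gives
$$\sum_{j,k}z_jz_kG(x_j-x_k)=e^{\sigma^2|\eta|^2/4}\int\Big|\sum_jz_je^{i\omega\cdot x_j}\Big|^2\cos\Big(\frac{\sigma^2\omega\cdot\eta}2\Big)\nu_\sigma(\omega)\,d\omega.$$
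The cosine is nonnegative for $|\omega|\le\pi L^{3/4}/\sigma$. By (8), the right side is at least $-C\tilde ne^{-L^{3/2}}|z|^2$. For large $N$ this is at least $-\mu|z|^2/2$.

Multiplying (11) by $z_i$ and summing, we obtain $\mu|z|^2/2\le2\sqrt{\tilde n}\,|z|$. Hence $|z|_1\le4/\lambda$. Apply this with $\eta$ in each of the $2d$ signed coordinate directions. The sum in the statement is then at most $8d\lambda^{-1}\exp\{-L^{5/4}/\sqrt d\}\le1/N$. □

As a consequence, the noiseless fit stays nearly bounded without clipping, even where the inputs are sparse.

**Proposition 3.** *Under the assumptions of Theorem 1(a), $\mathbb E\Delta(x)\le CL^{2d}$ for every $\rho\in\mathcal P_\alpha(p)$ and $x\in\mathcal X$.*

**Proof.** Let $S=\{i:|x_i-x|\le\sigma L^2\}$. By (5) and Proposition 2,
$$\Big\|\sum_{i\in S}w_iK_{x_i}\Big\|_\sigma\le2.\tag{12}$$

Define $\varphi$ by $\hat\varphi(\omega)=1-(1-e^{-|\omega|^2})^{\lceil\alpha\rceil}$. As in [7], this is a finite combination of Gaussians. It has integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Let $F$ equal $f$ within distance $2\sigma L^2$ of $x$ and zero elsewhere, and put $g=\sigma^{-d}\varphi(\cdot/\sigma)*F$.

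Taylor's formula and the Gaussian tails of $\varphi$ give
$$|f-g|\le C\sigma^\alpha+Ce^{-cL^4}\le C\sigma^\alpha$$
within distance $\sigma L^2$ of $x$. Since $|\hat\varphi(\omega)|\le Ce^{-|\omega|^2}$, we also have $\|g\|_\sigma^2\le C\sigma^{-d}\int F^2\le CL^{2d}$. Therefore
$$|f^\circ(x)|\le\frac BN+2\|g\|_\sigma+C\sigma^\alpha|S|^{1/2}|w|.$$
Now $|w|^2\le1/(\tilde n\lambda)$ and $\mathbb E|S|\le C\tilde n\sigma^dL^{2d}$. As $\lambda=\sigma^{2\alpha+d}$, this yields $\mathbb Ef^\circ(x)^2\le CL^{2d}$. Finally, $|f_\rho|\le B$ and $(\tilde n/N)|w|^2\le1/(N\lambda)\le1$. □

## 4. Proofs for a given input density

**Proof of Theorem 1(a).** By (8) and (10), the function $f_\sigma$ shows that
$$\mathcal D\le C(\sigma^{2\alpha}+\lambda\sigma^{-d})\le C\sigma^{2\alpha}.$$
Lemma 1 with $R=L/\sigma$ gives $\mathcal N\le CL^d\sigma^{-d}\le CL^dN\sigma^{2\alpha}$. By (7), the event $P^2\le36\mu$ contributes at most $CL^d\sigma^{2\alpha}$ to the right side of (6).

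By Proposition 3, the set that defines $M^+(\sigma)$ contributes at most $CL^{2d}M^+(\sigma)$.

Let $x$ lie outside that set. Choose a cube $Q\subset\mathcal X$ of side $\sigma$ containing $x$, and take $q=\lceil L\rceil$ in Lemma 3. For large $N$ we have $\delta\le N^{-1/2}\le\sqrt\mu$. Each subcube contains a ball of radius $\sigma L^{-3}$ centered within distance $\sigma L$ of $x$, so it is empty with probability at most $e^{-L^2}$. Hence
$$\mathbb P\{P(x)^2>36\mu\}\le(4dq^2)^de^{-L^2}\le N^{-2}.$$
By (5), $\Delta(x)\le CN$ always holds. The remaining contribution to (6) is thus at most $C/N\le C\sigma^{2\alpha}$. □

**Proof of Theorem 1(b).** We use two noiseless targets. In both, $a>0$ is a constant small enough that $\rho\in\mathcal P_\alpha(p)$.

First let $f_\rho=a$ on $\mathcal X$. Let $x$ belong to the set that defines $M^-(\sigma)$, and let $S$ be as in Proposition 3, so that $\mathbb E|S|\le1/8$. Inequality (12) needs only $\lambda\ge N^{-A}$. Together with Lemma 2 and Proposition 2, it gives
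$$|f^\circ(x)|\le a(2|S|^{1/2}+1/N)\le a(2|S|+1/N).$$
So $|\mathbb Ef^\circ(x)|\le a/2$, and (6) yields $\mathcal E_\rho\ge a^2M^-(\sigma)/4$.

Next let $U$ be a ball on which $p$ is bounded below. Apply Lemma 4 with $q=\lceil AL\rceil$ and $\tau=\min\{\sigma,1\}L^{-2}$, and take $f=a\tau^\alpha\psi$. By (5), $\|\mathbb Ef^\circ\|_\sigma\le a\tau^\alpha N^{A/2}$. For large $N$ we have $\tau\sqrt q/\sigma\le1/e$, and therefore
$$\int(f-\mathbb Ef^\circ)\psi\ge a\tau^\alpha(c_0-N^{-A/2})\ge c\tau^\alpha.$$
The Cauchy–Schwarz inequality and (6) give $\mathcal E_\rho\ge c\tau^{2\alpha}$. □

**Proof of Corollary 1.** Let $x,u\in\mathcal X$ with $|u-x|\le\sigma L$. Iterating the doubling inequality gives
$$V(x,\sigma L^2)\le L^CV(x,\sigma),\qquad V(x,\sigma)\le V(u,2\sigma L)\le L^CV(u,\sigma L^{-3}).$$
After enlarging $C$, it follows that
$$M^-(\sigma)\ge M(\sigma,\tilde nL^C),\qquad M^+(\sigma)\le M(\sigma,\tilde nL^{-C}).$$
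The lower bound follows from Theorem 1(b) and (3), where for $\sigma>1$ we use $\Theta\le2$. For the upper bound, $M(\sigma,t)$ is nonincreasing in $\sigma$. So we may replace $\sigma$ by $\max\{\sigma,N^{-1/(2\alpha+d)}\}$ and apply Theorem 1(a).

In the example, $V(x,r)\asymp r^d(\operatorname{dist}(x,\partial\mathcal X)+r)^\gamma$ for $r\le1$, so $p$ is doubling. It follows that
$$M(\sigma,t)\le C\min\{1,(t\sigma^d)^{-(\gamma+1)/\gamma}\}.$$
The reverse inequality holds, with another constant, when $t\sigma^{d+\gamma}\le c$. Moreover $M(\sigma,t)=0$ when $t\sigma^{d+\gamma}\ge C$. Minimizing over $\sigma$ gives $\Theta(t)\asymp t^{-2\alpha/(d+\gamma_*)}$ for $t\ge1$. □

**Proof of Corollary 2.** Put $\sigma_1=\tilde n^{-1/(2\alpha+d)}$. For $\sigma\ge\sigma_1$ the first term in Theorem 1(b) suffices. For $\sigma<\sigma_1$ we have $M^-(\sigma)\ge M^-(\sigma_1)$, and we bound the latter from below.

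Fix an integer $k\ge4\alpha+2$ and put $t=\sigma_1^{2\alpha}L^{-3d}$. Let $z$ be a point of the compact set $\{p\ge t\}$ with the largest first coordinate. Then $p(z)=t$, and $p\le t$ on the closed half-space to the right of $z$. Let $Q$ be a cube in this half-space with side $r=t^{1/k}$ and a vertex at $z$. The interpolation inequality on a cube gives
$$\sup_Q|\nabla p|\le C\big(r^{-1}\sup_Qp+r^{k-1}\|p\|_{C^k}\big)\le Ct/r.$$
Hence $t/2\le p\le t$ on a ball of radius $cr$.

For large $N$ we have $\sigma_1L^2\le cr/2$. Every $x$ in the concentric ball of half the radius then satisfies
$$\tilde nV(x,\sigma_1L^2)\le C\tilde n\,t\,\sigma_1^dL^{2d}=CL^{-d}\le1/8.$$
Thus $M^-(\sigma_1)\ge ct^{1+d/k}$. Since $L\le\xi^{-1}\log\tilde n$, taking $k$ large proves the claim. □

## 5. Proofs of the worst-case results

### 5.1. Upper bounds

If $K(x,x)\le C\tilde n\lambda$ for all $x$, then $P^2\le C\mu$ always holds, and Proposition 1 gives
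$$\mathcal E_\rho\le C(\mathcal D+\mathcal N/N).\tag{13}$$

**Proof of Theorem 2(a).** We have $\lambda\asymp(\log N_*)^{d/2}/N_*\ge c/\tilde n$, so (13) applies.

The inequality $\sigma^2t/4\le\alpha\log(1+t)$ holds at $t=0$ and at $t=h^{-2}$. By concavity it holds between these points. Therefore
$$\lambda\|f_h\|_\sigma^2\le Ch^{2\alpha}\int_{|\omega|\le1/h}|\hat f|^2e^{\sigma^2|\omega|^2/4}\,d\omega\le Ch^{2\alpha}\|f\|_{H^\alpha}^2.$$
With (10), this gives $\mathcal D\le Ch^{2\alpha}$.

Take $R=C_1/h$ in Lemma 1. By (8), $\nu_\sigma\{|\omega|>R\}\le Ch^{\alpha C_1^2/8}\le C\lambda$ when $C_1$ is large. Also $e^{-R}\le C\lambda$. So $\mathcal N\le Ch^{-d}\le CNh^{2\alpha}$, and the claim follows. □

**Proof of Theorem 3(a).** Put $h=2^{-J}$. The diagonal value of $K^{(J)}$ is at most $Ch^{2\alpha-d}$, $J+1$ or $C$ in the three cases that define $\Psi$. Since $\lambda\ge\Psi(\tilde n)$, it is at most $C\tilde n\lambda$ in each case. So (13) applies.

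Let $\nu$ be the spectral density of $K^{(J)}$. For $|\omega|\le1/h$, the term with $2^j\asymp1+|\omega|$ shows that $\nu(\omega)\ge c(1+|\omega|^2)^{-\alpha}$. Hence $\|f_h\|_K\le C$ and $\mathcal D\le Ch^{2\alpha}$. By (8),
$$\nu\{|\omega|>1/h\}\le C\sum_{j=0}^J2^{-j(2\alpha-d)}e^{-4^{J-j}/8}\le Ch^{2\alpha-d}.$$
Lemma 1 with $R=1/h$ gives $\mathcal N\le Ch^{-d}\le CNh^{2\alpha}$. By the maximality of $J$, $h^{2\alpha}\le C(\varepsilon_N+\Psi(\tilde n))$. □

### 5.2. The lower bound for one width

We build a distribution with three regions. A narrow kernel has a large bias on a sparse region. A wide kernel with very weak regularization has a large variance on an almost empty region. A wide kernel with stronger regularization misses an oscillation on the dense region. The variance argument follows the principle of [17] that very fast approximation of analytic functions forces instability.

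**Proof of Theorem 2(b).** Put
$$h=(\tilde nL^{d/2})^{-\frac1{2\alpha+d}},\quad \sigma_0=h\sqrt L,\quad k=\lceil320dL\rceil,\quad q=480^2dk,\quad \tau=\frac{\sigma_0}{200\sqrt q}\asymp h.$$
Then $\tilde n\sigma_0^dh^{2\alpha}=1$. For large $N$ we have $1/N\le h\le N^{-c}$ and $h^{2\alpha}\ge1/N$.

Write $x^{(1)}$ for the first coordinate, and divide $\mathcal X$ into
$$\mathcal X_1=\{x^{(1)}\le1/2\},\qquad \mathcal X_0=\{1/2<x^{(1)}<7/8\},\qquad \mathcal X_2=\{x^{(1)}\ge7/8\}.$$
Let $p=N^{-5}$ on $\mathcal X_0$ and $p=\pi^{-d/2}h^{2\alpha}/4$ on $\mathcal X_2$. On $\mathcal X_1$ let $p$ be the constant in $[1,2]$ that makes the total mass one.

Take $\psi$ from Lemma 4 for a fixed ball in $\mathcal X_1$ and the above $q,\tau$. Fix $f_1\in C_c^\infty(\mathbb R^d)$ with $0\le f_1\le1$, equal to zero on $\mathcal X_1$ and to one on $\mathcal X_2$. Let
$$f=a(f_1+\tau^\alpha\psi),\qquad y=f(x)\pm1,$$
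with an independent fair sign. For a small constant $a\le1/2$ we have $|f|\le1$ and $\rho\in\mathcal P_\alpha$. Inequality (6) holds with $v_0=1$.

Fix $\sigma,\lambda>0$. We may assume $\mathcal E_\rho\le1$, and we show $\mathcal E_\rho\ge ch^{2\alpha}$. Let $\Omega$ be the event that the machine has no input in $\mathcal X_0$. Then $\mathbb P(\Omega^c)\le N^{-4}$.

*Case 1: $\sigma\le\sigma_0$.* Put $W(x)=1+|w(x)|_1$. By (6),
$$\int_{\mathcal X_2}\mathbb EW^2\,dx\le2+CNh^{-2\alpha}\le N^3.\tag{14}$$

Let $S$ index the inputs in $\mathcal X_2$, and let $\mathbf K_S$ be their kernel matrix. Define
$$u=\sum_{i\in S}b_iK_{x_i},\qquad b=(\mathbf K_S+\mu I)^{-1}\mathbf 1.$$
By Lemma 2, $\|u\|_\sigma^2\le\sum_ib_i\le|S|^{1/2}\|u\|_\sigma$, so $\|u\|_\sigma^2\le|S|$. By (9) and the choice of $p$,
$$\mathbb E\int u^2\le\pi^{d/2}\sigma_0^d\,\mathbb E|S|=|\mathcal X_2|/4.\tag{15}$$

We now compare $f^\circ$ with $au$. Suppose that $\Omega$ holds and $x\in\mathcal X_2$, and put $v=\sum_{i\notin S}w_iK_{x_i}$. Kernel values between $\mathcal X_1$ and $\mathcal X_2$ are at most $e^{-1/(8\sigma^2)}$. Multiply the rows $i\notin S$ of the linear system for $w$ by $w_i$ and sum. This gives
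$$\|v\|_\sigma^2\le e^{-1/(8\sigma^2)}W^2.$$
The rows $i\in S$ read $(\mathbf K_S+\mu I)w_S=(K(x_i,x)-v(x_i))_{i\in S}$. Pairing with $b$, we find
$$\Big|\sum_{i\in S}w_i-u(x)\Big|=|\langle u,v\rangle_\sigma|\le\sqrt N\,\|v\|_\sigma\le N^{-2}W.$$

To treat the oscillating part of $f$, define $g$ by $\hat g=\hat\psi\,\mathbf 1\{|\omega|\le1/(2\sigma^2)\}$. Then $\|g\|_\sigma^2\le C\sigma^{-d}e^{1/(16\sigma^2)}$. For $r>d/2$, the Cauchy–Schwarz inequality gives $\|\psi-g\|_\infty\le C_r\sigma^{2r-d}\tau^{-r}$. Since $\sigma_0^2/\tau\le ChL$, this is at most $N^{-2}$ for a large fixed $r$. Hence
$$\Big|\sum_{i\notin S}w_i\psi(x_i)\Big|\le\|g\|_\sigma\|v\|_\sigma+N^{-2}W\le2N^{-2}W.$$

So $|f^\circ(x)-au(x)|\le3N^{-2}W$ on $\Omega$. On $\Omega^c$ we use $|f^\circ|\le W$. With (14) and (15),
$$\|\mathbb Ef^\circ\|_{L^2(\mathcal X_2)}\le\frac a2|\mathcal X_2|^{1/2}+4N^{-1/2}.$$
On $\mathcal X_2$ we have $f=a$ and $p\asymp h^{2\alpha}$. Therefore (6) gives $\mathcal E_\rho\ge ch^{2\alpha}$.

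In the other two cases, let $\ell$ and $\kappa$ be as in Lemma 5. For $\sigma>\sigma_0$ we have $\ell\ge h$.

*Case 2: $\sigma>\sigma_0$ and $\sqrt\mu\le(40\kappa)^{-q}$.* Let $x$ lie in the slab $1/2+\ell\le x^{(1)}\le1/2+2\ell$. On $\Omega$, every input is at distance at least $\ell$ from $x$.

There is a cube $Q\subset\mathcal X_1$ of side $\ell$ with $x\in5Q$. Each of its $(4dq^2)^d$ subcubes is expected to contain at least $c\tilde nh^dL^{-2d}$ inputs, which exceeds a positive power of $N$. So with probability at least $1/2$, the event $\Omega$ holds and every subcube is occupied.

The choice of $q$ gives $\delta=(40\kappa)^{-q}$ in Lemma 3. On this event,
$$P(x)\le6(4\kappa)^{-q}\le\tfrac12(2\kappa)^{-2k}.$$
Take $g$ from Lemma 5. By (4) and the choice of $k$,
$$1=g(x)\le P(x)\|g\|_\sigma+\Big|\sum_iw_ig(x_i)\Big|\le\frac12+N^{-5}|w|_1.$$
Thus $\tilde n|w|^2\ge N^{10}/4$. The slab has mass $\ell N^{-5}$, so (6) gives $\mathcal E_\rho\ge\ell N^4/8>1$. This case is excluded by our assumption.

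*Case 3: $\sigma>\sigma_0$ and $\sqrt\mu>(40\kappa)^{-q}$.* By (5),
$$\|\mathbb Ef^\circ\|_\sigma\le\sqrt{\tilde n/\mu}\le(80\kappa)^q.$$
For large $N$ we have $\kappa/\sigma=\max\{1/\sigma,8\sqrt k\}\le1/\sigma_0$. Hence $\tau\sqrt q/\sigma\le1/(200\kappa)$, and Lemma 4 gives
$$\int(f-\mathbb Ef^\circ)\psi\ge ac_0\tau^\alpha-(2/5)^q\ge ch^\alpha.$$
Since $p\ge1$ on the support of $\psi$, (6) gives $\mathcal E_\rho\ge ch^{2\alpha}$. □

### 5.3. The lower bound for arbitrary averaging schemes

A general local estimator could magnify a rare observation to make up for the machines that miss it. To rule this out, we let the masses of the rare regions vary and use a finite-difference version of Bhattacharyya's inequality [2].

**Proof of Theorem 3(b).** The term $\varepsilon_N$ comes from (3). For the other term we may assume that the supremum is finite.

Let $r=1/2$ if $2\alpha\ge d$, and $r=1/(2\lceil\tilde n^{1/d}\rceil)$ otherwise. Tile $\mathcal X\cap\{x^{(1)}\ge1/2\}$ by cubes of side $r$. In the $j$-th cube let $Q_j$ be the concentric cube of side $r/2$. Let $\chi_j$ be a rescaled copy of a fixed smooth bump that is supported in the $j$-th cube and equals one on $Q_j$.

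Put $k=\lceil1/\xi\rceil$ and $\vartheta=N^{-\xi}/\tilde n$. For $i_j\in\{0,\dots,k\}$ and $s_j\in\{-1,1\}$, spread the mass $i_j\vartheta$ uniformly on $Q_j$ and the remaining mass uniformly on $\mathcal X_1$. Let
$$y=f(x)=ar^\alpha\sum_js_j\chi_j(x).$$
For small $a$ and large $N$, all these distributions belong to $\mathcal P_\alpha$ and give $\mathcal X_1$ mass at least $1/2$.

Fix $j$ and all parameters except $(i_j,s_j)=(i,s)$, and write $\rho_{i,s}$ for the distribution. Let $T$ be the Lebesgue average of $\bar f$ over $Q_j$, and put
$$E^2=\max_{i\ge1,\ s}\mathbb E_{i,s}(T-sar^\alpha)^2.$$
We have $d\rho_{i,s}/d\rho_{k,s}=1-(k-i)\zeta(x)$. Here $\zeta=1/k$ on $Q_j$, $\zeta=-\vartheta/\rho_{k,s}(x\in\mathcal X_1)$ on $\mathcal X_1$, and $\zeta=0$ elsewhere. Under $\rho_{k,s}$, the function $\zeta$ has mean zero and variance at most $3\vartheta$.

For machine $l$ define
$$U_l=\sum_{i=0}^k(-1)^i\binom ki\prod_{x}\big(1-(k-i)\zeta(x)\big),$$
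where the product runs over its $\tilde n$ inputs. Expand the product in elementary symmetric polynomials of the values $\zeta(x)$. These are orthogonal under $\rho_{k,s}$, and the alternating sum removes those of degree below $k$. So $U_l$ has mean zero and
$$\mathbb E_{k,s}U_l^2\le4^k\sum_{t\ge k}\frac{(3k^2\tilde n\vartheta)^t}{t!}\le CN^{-k\xi}\le\frac Cm.$$
Because $T$ is an average of functions of single blocks,
$$\Big|\sum_{i=0}^k(-1)^i\binom ki\mathbb E_{i,s}T\Big|=\Big|\operatorname{Cov}_{k,s}\Big(T,\sum_lU_l\Big)\Big|\le CE.$$
It follows that $|\mathbb E_{0,s}T-sar^\alpha|\le CE$ for both signs. But $\rho_{0,1}=\rho_{0,-1}$, and so $E\ge cr^\alpha$.

Now average the error over all parameter values with equal weights. Each $Q_j$ contributes at least $c\vartheta r^{2\alpha}$, and there are $r^{-d}/2$ of them. The total is at least
$$cN^{-\xi}r^{2\alpha-d}/\tilde n\ge cN^{-\xi}\tilde n^{-\min\{1,2\alpha/d\}}.\qquad\square$$

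**Proof of Corollary 3.** If $N/\tilde n=O(L^{d/2})$, then $N_*\asymp N$ and Theorem 2(a) applies. Conversely, suppose that the rate is $O(\varepsilon_N)$. Theorem 3(b) with $\xi<2\alpha/(2\alpha+d)$ forces $\tilde n\ge N^{\xi'}$ for some $\xi'>0$ and all large $N$. Then either $\tilde n>N$, or Theorem 2(b) gives $\tilde nL^{d/2}\ge cN$. □

## Appendix A. Proofs of the lemmas in Subsection 3.2

For a unit vector $e$ and $g\in\mathcal H_\sigma$, the reproducing property and $(2q-1)!!\le q^q$ give
$$\|\partial_e^qg\|_\infty\le\|g\|_\sigma\Big(\int|\omega\cdot e|^{2q}\nu_\sigma(\omega)d\omega\Big)^{1/2}\le\Big(\frac{\sqrt{2q}}\sigma\Big)^q\|g\|_\sigma.\tag{16}$$

**Proof of Lemma 1.** Write $\mathbf K_+=\Phi^*\Phi$, where $\Phi$ maps the $j$-th basis vector to $e^{i\omega\cdot x_j}\in L^2(\nu)$. Put $q=\lceil e^2\sqrt dR\rceil$. Define $\Phi_q$ by replacing the exponential with its Taylor polynomial of degree $q-1$ for $|\omega|\le R$, and with zero otherwise.

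Then $\Phi_q$ has rank at most $q^d$. The Taylor error is at most $(R\sqrt d)^q/q!\le e^{-R}$. Hence the eigenvalues of $\mathbf K_+$ after the first $q^d$ have sum at most
$$\|\Phi-\Phi_q\|_{\mathrm{HS}}^2\le(\tilde n+1)\big(\nu\{|\omega|>R\}+\nu(\mathbb R^d)e^{-R}\big).$$
Each eigenvalue $t$ contributes at most $\min\{1,t/\mu\}$ to $\operatorname{tr}\mathbf H$. □

**Proof of Lemma 2.** The functions $e_i=K_{\sqrt2\sigma}(x_i,\cdot)$ are unit vectors in $\mathcal H_{\sqrt2\sigma}$ with $\langle e_i,e_j\rangle^2=K_\sigma(x_i,x_j)$. The operator $\sum_ia_i\,e_i\otimes e_i$ has trace $\sum_ia_i$, rank at most $|S|$, and Hilbert–Schmidt norm $\|\sum_ia_iK_{x_i}\|_\sigma$. Apply the Cauchy–Schwarz inequality to its eigenvalues. □

**Proof of Lemma 3.** Fix $x\in5Q$ with $P(x)>0$, and let $g=(K_x-\sum_iw_iK_{x_i})/P(x)$. By (4),
$$\|g\|_\sigma\le1,\qquad g(x)=P(x),\qquad |g(x_i)|=\mu|w_i|/P(x)\le\sqrt\mu.$$
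Let $T$ be the Taylor polynomial of $g$ of degree $q-1$ at the center of $Q$. By (16) and $q!\ge(q/e)^q$, we have $|g-T|\le\delta$ on $5Q$.

Markov's inequality gives $|\nabla T|\le2\sqrt d\,q^2\ell^{-1}\sup_Q|T|$ on $Q$. Each subcube has diameter $\ell/(4\sqrt d\,q^2)$ and contains an input. Therefore $\sup_Q|T|\le2(\sqrt\mu+\delta)$, which proves the first claim. Chebyshev's growth inequality on lines through the center gives $\sup_{5Q}|T|\le10^q\sup_Q|T|$, which proves the second. □

**Proof of Lemma 4.** Fix a nonzero smooth function $0\le\chi\le1$ supported in the concentric ball of half the radius. Let $e_1$ be the first coordinate vector and $DF(x)=(F(x)-F(x+\tau e_1))/2$. Define
$$\psi=D^q\big[\chi\cos(\pi x^{(1)}/\tau)\big]=\bar\chi\cos(\pi x^{(1)}/\tau),\qquad \bar\chi=2^{-q}\sum_{j=0}^q\binom qj\chi(\cdot+j\tau e_1).$$
The derivatives of $\bar\chi$ are bounded by those of $\chi$, and $\|\bar\chi-\chi\|_\infty\le Cq\tau$. For small $c_0$ this gives the support condition and $\int\psi^2\ge c_0$. It gives the norm bounds for integer $r$, and interpolation gives them for other $r$.

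Finally, move the differences to $g$. This yields $|\int g\psi|\le(\tau/2)^q\|\partial_{e_1}^qg\|_\infty$, and (16) applies. □

**Proof of Lemma 5.** Take
$$g(u)=\Big(1-\frac{|u-x|^2}{64d\ell^2}\Big)^kK_\sigma(x,u).$$
Let $u\in\mathcal X$ and $|u-x|=t\ell$ with $t\ge1$. If $t\le8\sqrt d$, then $|g(u)|\le e^{-k/(64d)}$. If $t>8\sqrt d$, then $\ell<1/8$, so $\ell=\sigma\sqrt k$ and $|g(u)|\le(t^2e^{-t^2})^k\le e^{-k}$.

For a multi-index $\beta$, the function $(u-x)^\beta K_\sigma(x,u)$ has norm $\sigma^{|\beta|}(\beta!/2^{|\beta|})^{1/2}$ in $\mathcal H_\sigma$; see [19]. For $|\beta|=2j\le2k$ this is at most $(\sigma^2k)^j$. Since $|u-x|^{2j}$ is a sum of $d^j$ such monomials,
$$\|g\|_\sigma\le\sum_{j=0}^k\binom kj\Big(\frac{\sigma^2k}{64\ell^2}\Big)^j=(1+\kappa^2/64)^k\le(2\kappa)^{2k}.\qquad\square$$
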